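# Fallback Privacy for Multi-Party Neural Network Training: Linear Communication and Optimal Leakage Against a Colluding Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded computing lets $N$ users train a neural network so that any $T$ of them learn only the final model. A slightly larger coalition, however, decodes every dataset, and so learns far more than it would under ordinary secure aggregation. This paper shows that the two guarantees can be combined. We give a perfectly private training protocol that reveals only the final model to any $T$ users, reveals only the sequence of global models to any $S\ge T$ users, and computes the exact gradient despite $D$ dropouts. Such a protocol exists if and only if $N>S+\max\{T,D\}$, so $S$ may be a large majority. When this inequality holds with a margin linear in $N$, the total communication is linear in $N$, with no trusted dealer. We also determine, up to constant factors, the least worst-case leakage to $S$ users that any $T$-private protocol can achieve. For fixed depth, width $d$, $J$ rounds and large datasets, it is zero for $S<N/2$, then $\Theta(\min\{Jd^2,d^{\kappa}\})$ field symbols for $N/2\le S<N-T$, and $\Theta(d^\kappa)$ for $S\ge N-T$, where $\kappa$ is the degree of the loss in the features. The lower bounds use the training data to make full-batch gradient descent execute a prescribed sequence of linear maps.**

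***Index Terms*—Collaborative training, coded computing, secure aggregation, dishonest majority, information-theoretic privacy.**

## I. Introduction

There are two main information-theoretic approaches to training a model on data held by many users. Secure aggregation [2], [3] hides the local gradients from coalitions of almost any size, but publishes the global model after every round. End-to-end private training also hides the intermediate models. The CLOVER framework of Lu, Basaran and Güler [1] achieves this for polynomial neural networks with communication linear in the number of users.

End-to-end privacy is the stronger guarantee only while the collusion threshold holds. CLOVER stores $K$ shards of each dataset in a Lagrange polynomial of degree $K+T-1$. Any $K+T$ users can therefore interpolate all the raw data, and the recovery threshold of [1] forces $K+T\le (N+2)/3$. For $N=64$, $K=4$ and $T=8$, which are the proportions used in the experiments of [1], twelve colluders obtain every training sample.

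We ask whether a protocol can instead *fall back* to the guarantee of secure aggregation when its threshold is exceeded. We answer this with a framework called FERN (**F**allback-privat**e** neu**r**al **n**etwork training). With the parameters above, FERN keeps end-to-end privacy against 8 users, tolerates 8 dropouts, and shows any 49 users nothing beyond the global models.

The construction rests on one observation: a sample needs protection only from coalitions that exclude its owner. The owner can therefore hold extra evaluations of every polynomial derived from its own samples. These evaluations supply the interpolation points that are missing when there is no honest majority.

Our contributions are as follows.

- We construct a training protocol that is end-to-end private against a minority and has the privacy of secure aggregation against a majority. It retains the linear communication and the parallelization gain of CLOVER.
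- We characterize the achievable triples $(T,S,D)$ exactly. Outside this region, $S$ users can learn a constant fraction of another user's dataset, even when training has only two rounds.
- We determine the optimal leakage for every coalition size, up to constant factors. In particular, for $J\le d^{\kappa-2}$, no protocol leaks less to half of the users than secure aggregation does, apart from a constant factor.

## II. Related Work

Lagrange coding [4], which is closely related to packed secret sharing [5], underlies the training frameworks [1], [6] and the recent committee-based system NOMAI [7]. All of these assume an honest majority. Packed protocols for a dishonest majority exist [8], [9], but their preprocessing needs a trusted party or cryptographic correlations. We use neither.

Security beyond a threshold has been studied for general multi-party computation (MPC). Chaum [10] falls back from unconditional to computational security. Ishai et al. [11] fall back from guaranteed output delivery to security with abort, and Hirt et al. [12] treat graceful degradation systematically.

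The closest work is that of Halevi, Ishai, Kushilevitz and Rabin [13]. For certain classes of functions, they combine full privacy against a minority with *residual* privacy against a majority. Under residual privacy, a coalition may learn the output for every choice of its own inputs. Appendix C shows that for neural network training this can expose a constant fraction of a dataset, in a case where the global models expose nothing. Our fallback guarantee excludes that leakage.

Several tools in our construction are standard. Giving one party several shares goes back to Shamir [14], and the condition for multiplying under non-threshold adversaries is due to Hirt and Maurer [15]. We use the randomness extraction of Damgård and Nielsen [16], and Beaver's multiplication [17] in its packed, circuit-dependent form [18]. The new ingredient is a different weighting for each data owner, together with one encoding of the model that is compatible with all these weightings.

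Our converses use the partition and rectangle arguments of [19], [20]. The new step there is to embed the hard two-party problems in gradient descent. Abbe and Sandon [21] make gradient descent emulate algorithms by designing the network. Here the architecture is given, and the program is supplied through the data.

## III. Problem Formulation

### A. Notation and Preliminaries

All computations take place in $\mathbb F_p$ for a prime $p>2N$. Entropy and communication are measured in field symbols. We write $[N]=\{1,\dots,N\}$, $\odot$ for the entrywise product, and $\mathbf e_j$ for a unit vector.

### B. Multi-Party Neural Network Training

We use the network of [1], which has $L\ge1$ hidden layers, quadratic activations and squared loss. The weights are $\mathbf W_l\in\mathbb F_p^{d_l\times d_{l-1}}$ for $l\in[L+1]$, with $d_0=d$ and $d_{L+1}=c$. Let

$$P=\sum_{l\in[L+1]} d_ld_{l-1},\qquad n=\sum_{l\in[L+1]}d_l,\qquad \kappa=2^{L+1}$$

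be the number of parameters, the number of neurons, and the degree of the loss in the features.

User $i$ has an input $\Theta_i=(\mathbf X_i,\mathbf Y_i,\boldsymbol\Omega_i)$. It consists of features $\mathbf X_i\in\mathbb F_p^{d\times m}$, labels $\mathbf Y_i\in\mathbb F_p^{c\times m}$, and a summand of the initial model $\mathbf W(0)=\sum_i\boldsymbol\Omega_i$. Uniform summands give the initialization of [1]. Small or public initial weights are also covered.

Let $\mathbf U_0=\mathbf X$ and $\mathbf Y$ be the pooled features and labels. Round $t\in\{0,\dots,J-1\}$ computes

$$\mathbf Z_l=\mathbf W_l\mathbf U_{l-1},\qquad \mathbf U_l=\mathbf Z_l\odot\mathbf Z_l,\tag{1}$$

$$\mathbf E_{L+1}=2(\mathbf Z_{L+1}-\mathbf Y),\qquad \mathbf F_l=\mathbf W_{l+1}^{\mathrm T}\mathbf E_{l+1},\qquad \mathbf E_l=2\mathbf Z_l\odot\mathbf F_l,\tag{2}$$

$$\mathbf W_l(t+1)=\mathbf W_l(t)-\eta\,\mathbf E_l\mathbf U_{l-1}^{\mathrm T},\tag{3}$$

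where $\eta\in\mathbb F_p\setminus\{0\}$ is the normalized learning rate. The integer rescaling in [1, App. E] changes $\mathbf W(t)$ only by a public scalar. We call $\mathbf W(0{:}J)=(\mathbf W(0),\dots,\mathbf W(J))$ the *trajectory*. It is the information that secure aggregation reveals.

### C. Threat Model and Information-Theoretic Privacy

Users have independent local randomness, private channels and a broadcast channel. As in [1], a broadcast symbol is counted once. A protocol must give $\mathbf W(J)$ to the users without error on every input.

A protocol *tolerates $D\ge1$ dropouts* if it has three phases, as CLOVER does:

1. an input-independent offline phase;
2. one simultaneous round in which users upload encoded inputs;
3. a training phase that succeeds when any $D$ users are silent at each step.

A returning user can read earlier broadcasts. The data of silent users still enter (3). For $D=0$ we impose no structure on the protocol.

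Adversaries are honest-but-curious and computationally unbounded. For a coalition $\mathcal C$, let $\mathcal H=[N]\setminus\mathcal C$, and let $\mathcal M_{\mathcal C}$ be everything that its members hold, generate or receive. A protocol is *$T$-private* if

$$I(\Theta_{\mathcal H};\mathcal M_{\mathcal C}\mid\Theta_{\mathcal C},\mathbf W(J))=0\qquad\text{for all }|\mathcal C|\le T.\tag{4}$$

It is *$S$-fallback-private* if

$$I(\Theta_{\mathcal H};\mathcal M_{\mathcal C}\mid\Theta_{\mathcal C},\mathbf W(0{:}J))=0\qquad\text{for all }|\mathcal C|\le S.\tag{5}$$

Both conditions must hold for every input distribution and dropout pattern. With independent uniform summands $\boldsymbol\Omega_i$, condition (4) implies the privacy condition of [1]. Throughout, $1\le T\le S<N$ and $0\le D<N$.

### D. Main Problem

For $T<N/2$, define the *optimal leakage*

$$\lambda(T,S)=\inf_{T\text{-private protocols}}\ \ \sup_{\text{input laws}}\ \max_{|\mathcal C|\le S}\ I(\Theta_{\mathcal H};\mathcal M_{\mathcal C}\mid\Theta_{\mathcal C},\mathbf W(J)).\tag{6}$$

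We ask the following.

- For which $(T,S,D)$ can (4) and (5) hold together, and is this possible with linear communication?
- Could a large coalition be shown much less than the trajectory? That is, what is $\lambda(T,S)$?

### E. This Work

FERN hides each user's samples, activations and errors with $S$ random symbols per polynomial. It gives $S-T$ extra evaluations to that user. A coalition of $T$ users then sees at most $S$ evaluations, and so does a coalition of $S$ users that excludes the owner. The polynomial that masks the model vanishes at the extra points, so all owners can use it without further communication. The extra points are needed only offline, so an owner may drop out during training.

## IV. Owner-Weighted Lagrange Coding

Fix a parallelization degree $K$ dividing $m$, and assume

$$N\ \ge\ S+\max\{T,D\}+2K-1.\tag{7}$$

Choose distinct public points $\alpha_1,\dots,\alpha_N$, $\beta_1,\dots,\beta_K$ and $\gamma_1,\dots,\gamma_{S-T}$. Put

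$$M_1=K+S-1,\qquad M_2=M_1+K-1,\qquad M_3=2M_1 .$$

Then $M_1\le M_2\le M_3$, and (7) is equivalent to

$$N+S-T\ge M_3+1\qquad\text{and}\qquad N-D\ge M_2+1.\tag{8}$$

A polynomial is *distributed* if each user $j$ holds its value at $\alpha_j$. It is *distributed for owner $i$* if user $i$ also holds its values at $\gamma_1,\dots,\gamma_{S-T}$.

### A. Randomness Generation

Every jointly generated random object below is a uniform element $\rho$ of a public vector space. User $j$ is to receive a public linear image $\pi_j(\rho)$.

*Lemma 1 ([16]):* Let each user $i$ draw a uniform $\rho_i$ and send $\pi_j(\rho_i)$ to each user $j$. Set $\rho'_s=\sum_i\alpha_i^{s-1}\rho_i$ for $s\in[N-S]$. Then the $\rho'_s$ are independent and uniform, and user $j$ can compute $\pi_j(\rho'_s)$. The view of a coalition $\mathcal C$ with $|\mathcal C|\le S$ is a function of $\{\pi_j(\rho'_s)\}_{j\in\mathcal C,\,s}$ and of randomness independent of all the $\rho'_s$.

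*Proof:* Choose $\mathcal H_0\subseteq\mathcal H$ of size $N-S$. The Vandermonde matrix $(\alpha_i^{s-1})_{s,\,i\in\mathcal H_0}$ is invertible. Hence $\{\rho'_s\}_s$ and $\{\rho_i\}_{i\notin\mathcal H_0}$ are jointly uniform, and each remaining $\rho_i$ is a fixed linear combination of them. Apply $\pi_j$ to these combinations. □

*Remark 1:* The orientation of the matrix matters. Reference [1] uses entries $\lambda_s^{i-1}$ with $N-T$ distinct $\lambda_s$, and such a matrix can have singular maximal submatrices. For example, columns $1$ and $N-T+1$ coincide when the $\lambda_s$ are the $(N-T)$-th roots of unity.

### B. Masked Variables

A *variable of owner $i$* is a tuple $v=(v_1,\dots,v_K)$ of matrices of equal size. Its *mask* is a uniform matrix polynomial $r_v$ of degree at most $M_1$, distributed for owner $i$. Its *masked values* $\hat v_k=v_k-r_v(\beta_k)$ are made public. We write $\hat v$ for the polynomial of degree less than $K$ with $\hat v(\beta_k)=\hat v_k$.

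A *model variable* is a tuple $v=(\mathbf W,\dots,\mathbf W)$. Its mask is a distributed polynomial that is uniform subject to

$$\deg r_v\le M_1,\qquad r_v(\beta_1)=\dots=r_v(\beta_K),\qquad r_v(\gamma_1)=\dots=r_v(\gamma_{S-T})=0.\tag{9}$$

The values at the extra points are known, so this mask is distributed for every owner at once. In this case $\hat v$ is constant.

*Lemma 2:* For a variable of an owner, any $S$ values of $r_v$ at the points $\alpha_j,\gamma_j$ are jointly uniform with $r_v(\beta_1),\dots,r_v(\beta_K)$. For a model variable, any $T$ values $r_v(\alpha_j)$ are jointly uniform with $r_v(\beta_1)$.

*Proof:* A polynomial of degree at most $M_1$ can take arbitrary values at $K+S$ points. Both evaluation maps are therefore linear and onto. In the second case we count the $S-T$ prescribed zeros among these points. □

### C. Multiplication

A *gate* computes $v_k=B(a_k,b_k)$ for $k\in[K]$. Here $B$ is a public bilinear map, $v$ is a variable of owner $i$, and each of $a,b$ is a variable of owner $i$ or a model variable.

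**(Offline)** The users generate $r_v$ and two further polynomials, all distributed for owner $i$. The polynomial $g_v$ is uniform of degree at most $M_2$. The polynomial $o_v$ is uniform among those of degree at most $M_3$ that vanish at $\beta_1,\dots,\beta_K$. The users broadcast all $N+S-T$ evaluations of

$$\phi_v=B(r_a,r_b)-r_v-g_v+o_v.\tag{10}$$

Since $\deg\phi_v\le M_3$, everyone can interpolate $\phi_v$ by (8).

**(Online)** Each surviving user $j$ broadcasts the value at $\alpha_j$ of

$$\psi_v=B(\hat a,\hat b)+B(\hat a,r_b)+B(r_a,\hat b)+g_v.\tag{11}$$

Since $\deg\psi_v\le M_2$, any $N-D$ values determine $\psi_v$. By bilinearity,

$$\phi_v(\beta_k)+\psi_v(\beta_k)=B(a_k,b_k)-r_v(\beta_k)=\hat v_k.\tag{12}$$

Thus everyone obtains the masked values of $v$.

## V. Fallback-Private Neural Network Training With FERN

For readability, each offline step is described next to the online step that uses it. All offline steps are independent of the inputs and take place first. A *zero-sum mask* is a uniform tuple $(z_1,\dots,z_N)$ with $\sum_jz_j=0$, of which user $j$ holds $z_j$. Unless stated otherwise, random objects are fresh and are generated by Lemma 1.

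### A. Dataset and Label Encoding

User $i$ splits $\mathbf X_i$ and $\mathbf Y_i$ into $K$ shards of $m/K$ columns. This gives two variables of owner $i$. Offline, user $i$ draws their masks itself and distributes them. In the upload round, it broadcasts the masked values.

### B. Model Initialization

Each $\mathbf W_l(t)$ is a model variable with its own mask $r_{l,t}$ and masked value $\widehat{\mathbf W}_l(t)$. By interpolation, $r_{l,0}(\beta_1)=\sum_j\omega_jr_{l,0}(\alpha_j)$ for public coefficients $\omega_j$. In the upload round, user $j$ uses a zero-sum mask to broadcast

$$\boldsymbol\Omega_{j,l}-\omega_jr_{l,0}(\alpha_j)+z_j.\tag{13}$$

These messages add up to $\widehat{\mathbf W}_l(0)$.

### C. Gradient Computation

The operations (1) and (2) act on each sample separately. The columns that come from the samples of user $i$ therefore form variables $\mathbf Z_l^i,\mathbf U_l^i,\mathbf F_l^i,\mathbf E_l^i$ of owner $i$. Each is computed by one gate, except for $\mathbf E^i_{L+1}$. The mask and masked values of $\mathbf E^i_{L+1}$ are obtained locally, as twice the difference of those of $\mathbf Z^i_{L+1}$ and $\mathbf Y_i$.

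### D. Model Update

Fix $l$ and $t$, and write $a_i=\mathbf E_l^i$ and $b_i=\mathbf U_{l-1}^i$.

**(Offline)** The users generate a zero-sum mask and a uniform distributed polynomial $g$ of degree at most $M_2$. Consider

$$\Phi=r_{l,t}(\beta_1)-r_{l,t+1}(\beta_1)-\sum_{k\in[K]}\Big(g(\beta_k)+\eta\sum_{i\in[N]}r_{a_i}(\beta_k)\,r_{b_i}(\beta_k)^{\mathrm T}\Big).\tag{14}$$

Interpolate each product $r_{a_i}r_{b_i}^{\mathrm T}$ from its $N+S-T$ evaluations, and the other terms from their $N$ evaluations. This expresses $\Phi$ as $\sum_j\Phi_j$, where user $j$ can compute $\Phi_j$ locally. User $j$ broadcasts $y_j=\Phi_j+z_j$, and everyone learns $\Phi=\sum_jy_j$.

**(Online)** Each surviving user broadcasts its evaluation of

$$\psi=g-\eta\sum_{i\in[N]}\big(\hat a_i\hat b_i^{\mathrm T}+\hat a_ir_{b_i}^{\mathrm T}+r_{a_i}\hat b_i^{\mathrm T}\big),\tag{15}$$

which has degree at most $M_2$. Adding (14) and (15) and using (3) gives

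$$\widehat{\mathbf W}_l(t+1)=\widehat{\mathbf W}_l(t)+\sum_{j\in[N]}y_j+\sum_{k\in[K]}\psi(\beta_k).\tag{16}$$

**(Final Model Recovery)** The surviving users broadcast $r_{l,J}(\alpha_j)$. Everyone interpolates $r_{l,J}$ and outputs $\mathbf W_l(J)=\widehat{\mathbf W}_l(J)+r_{l,J}(\beta_1)$.

## VI. Motivating Example

Let $N=5$ and $K=T=D=1$. CLOVER supports these parameters, and any two of its users can decode all the data. FERN supports them with $S=3$.

The masks are cubic polynomials. An owner holds three evaluations of its masks, and every other user holds one. A product of two masks has degree six, and exactly seven evaluations are available offline. The online polynomials are cubic, so four survivors suffice.

A single user sees at most three evaluations of any activation mask, and so does not learn even its own activations. Two or three colluders can decode the model masks, and so learn the trajectory. They still see at most three evaluations of each mask of an honest owner.

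## VII. Theoretical Analysis

We first state the guarantees of FERN.

*Theorem 1 (Information-Theoretic Privacy):* Under (7), FERN computes $\mathbf W(J)$, tolerates $D$ dropouts, and is both $T$-private and $S$-fallback-private.

*Proof:* Correctness follows by induction from (12), (13) and (16). Every training step interpolates a polynomial of degree at most $M_2$ from the surviving users, which (8) permits. Privacy is proved in Appendix A. □

*Theorem 2 (Communication Complexity):* Assume (7) and $Jn\ge N$. Summed over all users and all phases, the communication of FERN is

$$O\!\left(\frac{N^2(d+c)m}{K}+\frac{JN^2}{N-S}\Big(P+\frac{Nmn}{K}\Big)\right).$$

For $K=\Theta(N)$ this is $O\big(N(d+c)m+NJ(P+mn)\big)$, which is the order obtained for CLOVER in [1, Thm. 2].

*Proof:* Distributing the data masks and uploading the data costs $O(N^2(d+c)m/K)$. In each round the gates have $O(Nmn/K)$ scalar output coordinates, and the model update has $P$. Initialization and final recovery have $P$ each.

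Every coordinate needs $O(N)$ broadcast symbols and $O(1)$ scalar random objects. One use of Lemma 1 costs at most $2N^2$ symbols and produces $N-S$ objects. At least $Jn\ge N$ objects of each type are needed, so rounding up to full batches at most doubles the cost. Finally, (7) gives $N-S\ge2K$. □

For fixed $\epsilon>0$ and large $N$, condition (7) allows $K=\Theta(N)$ whenever $S+\max\{T,D\}\le(1-\epsilon)N$. Each user performs its matrix products on at most $(N+S-T)m/K\le2Nm/K$ coded columns, so the parallelization gain is of order $K$. Every parameter choice that meets the threshold $N\ge D+3(K+T-1)+1$ of [1] also satisfies (7) with $S=K+2T-1$.

We next give the converses, which place no restriction on communication or computation. Put $m_0=\kappa2^\kappa$, and assume

$$J\ge2,\qquad d\ge12\kappa,\qquad d_1\ge3,\qquad m\ge2m_0d,\qquad p>\kappa.\tag{17}$$

From here on, implied constants may depend on $L$.

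*Theorem 3 (Recovery Threshold):* Under (17), a $T$-private and $S$-fallback-private protocol that tolerates $D$ dropouts exists if and only if

$$N\ge S+\max\{T,D\}+1.\tag{18}$$

Suppose that (18) fails. Then for every $T$-private protocol that tolerates $D$ dropouts, there are an input distribution and a coalition of at most $S$ users for which the mutual information in (5) is $\Omega(\min\{md,d^\kappa\})$.

*Proof:* Sufficiency is Theorem 1 with $K=1$. The lower bound, which implies necessity, is proved in Appendix C. □

*Theorem 4 (Optimal Leakage):* Fix $L$. Let $d$ be sufficiently large, with $d_1=\Theta(d)$ and all other widths $O(d)$. Let $J\ge2$, $p>\max\{J,\kappa\}$, $m\ge2m_0d^{\kappa-1}$ and $T<N/2$. Then $P=\Theta(d^2)$ and

$$\lambda(T,S)=\begin{cases}0,&S<N/2,\\[2pt] \Theta(\min\{JP,\ d^\kappa\}),&N/2\le S<N-T,\\[2pt] \Theta(d^\kappa),&S\ge N-T.\end{cases}\tag{19}$$

The constants do not depend on $N,T,S,J,m$ or $p$. The middle case needs only $m\ge2m_0d\min\{J,d^{\kappa-2}\}$.

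The proof is given in Appendix D. For $J\le d^{\kappa-2}$, FERN attains the middle case.

## VIII. Discussion

Like the theoretical analysis in [1], ours counts field symbols and treats training as exact polynomial arithmetic. It therefore inherits the large field needed to represent real-valued training without truncation. We have not implemented FERN, and we make no claim about its running time.

The protocol also applies to a public mini-batch schedule, in which each round uses a prescribed set of coded columns. The proof of Theorem 1 is unchanged.

The converses concern error-free protocols that accept all inputs over $\mathbb F_p$, including a prescribed initial model. The hard instances have zero labels and use identities modulo $p$. They show what a protocol can guarantee for all inputs. They do not estimate the leakage on natural data.

## IX. Conclusion and Future Directions

End-to-end private training can keep the guarantee of secure aggregation against a colluding majority, with linear communication. Without dropouts, the exact constraint on the two thresholds is $T+S<N$. For $J\le d^{\kappa-2}$, the amount revealed to a majority within this region is optimal up to a constant factor. Fixed-point truncation under the same two thresholds, active adversaries, and converses for statistical privacy remain open.

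## Appendix A: Information-Theoretic Privacy

Fix all inputs and a coalition $\mathcal C$ with $|\mathcal C|\le S$. Dropouts only delete messages, so we may assume that every message is sent. By Lemma 1, we may also assume that a dealer supplies the jointly generated random objects.

Define the *core* of the view to consist of:

- all masked values;
- the coalition's evaluations of the masks $r_v$;
- the complete masks of the coalition's own features and labels;
- the complete masks $r_{l,J}$ of the final model.

### A. Reduction to the Core

We show that the rest of the view can be sampled from the core and $\Theta_{\mathcal C}$. Condition on all the masks $r_v$. This fixes all masked values. The remaining randomness is independent across gates, updates and initialization, so we treat these separately.

*Gates.* The pair $(\psi_v,\phi_v)$ equals a fixed pair plus $(g_v,o_v-g_v)$. The latter is uniform on the space

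$$\{(\psi,\phi):\ \deg\psi\le M_2,\ \deg\phi\le M_3,\ (\psi+\phi)(\beta_k)=0\text{ for all }k\}.$$

Hence $(\psi_v,\phi_v)$ is uniform among the pairs of these degrees that satisfy (12). This distribution depends only on $\hat v$. All broadcasts of the gate are evaluations of this pair.

At each point where the coalition holds $g_v$ and $o_v$, it also holds $r_a$, $r_b$ and $r_v$. Its values of $g_v$ and $o_v$ are then determined by (11) and (10).

*Updates.* Write $\Phi_j=\Phi_j^0-\omega'_jg(\alpha_j)$. Here $\Phi_j^0$ depends only on the mask evaluations of user $j$, and $\sum_j\omega'_jg(\alpha_j)=\sum_kg(\beta_k)$. The map

$$(g,z)\mapsto\big(g,\ (z_j-\omega'_jg(\alpha_j))_{j}\big)$$

is a bijection onto the pairs $(\psi,y)$ with $\deg\psi\le M_2$ and $\sum_jy_j+\sum_k\psi(\beta_k)=0$. The actual pair $(\psi,y)$ is therefore uniform subject to (16), which involves only masked values. For $j\in\mathcal C$, equation (15) determines $g(\alpha_j)$, and then $z_j=y_j-\Phi_j$.

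*Initialization.* The messages (13) are uniform subject to having sum $\widehat{\mathbf W}_l(0)$. Together with the core and $\Theta_{\mathcal C}$, they determine $z_j$ for $j\in\mathcal C$.

The data uploads and the final broadcasts are functions of the core.

### B. Distribution of the Core

Apart from the derived variables $\mathbf E^i_{L+1}$, distinct variables have independent masks. They therefore contribute independent parts of the core. The law of each part depends on the inputs only through the value of that variable. When Lemma 2 applies, the part is uniform and does not depend on that value either.

*Case $|\mathcal C|\le T$.* The coalition's features and labels, and the final model, are determined by $(\Theta_{\mathcal C},\mathbf W(J))$. For every other variable of an owner, the coalition holds at most $T+(S-T)=S$ evaluations. For every other model variable, it holds at most $T$ evaluations at the points $\alpha_j$. Lemma 2 applies to all of these. The law of the view thus depends only on $(\Theta_{\mathcal C},\mathbf W(J))$, which proves (4).

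*Case $|\mathcal C|\le S$.* By (1) and (2), all model variables and all variables of owners in $\mathcal C$ are determined by $(\Theta_{\mathcal C},\mathbf W(0{:}J))$. For a variable of an honest owner, the coalition holds at most $S$ evaluations, so Lemma 2 applies. The law of the view thus depends only on $(\Theta_{\mathcal C},\mathbf W(0{:}J))$, which proves (5). □

## Appendix B: Programming Gradient Descent Through the Data

Assume (17), and set

$$k=\kappa-2,\qquad \nu=\lfloor d/(9k)\rfloor\ge1,\qquad w=\lfloor d/45\rfloor\ge1 .$$

Fix $1\le r\le d_1-2$. A *state* consists of a *work matrix* $\mathbf V\in\mathbb F_p^{r\times5w}$ and a *clock* $\mathbf q\in\mathbb F_p^{1\times(k\nu+1)}$. The clock has an entry $q_\star$ and entries $q_{i,j}$ for $i\in[k]$ and $0\le j<\nu$. For an integer $s=\sum_{i\in[k]}j_i\nu^{i-1}$ with digits $0\le j_i<\nu$, put

$$\chi_s(\mathbf q)=\prod_{i\in[k]}q_{i,j_i}.$$

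A *program of length $h\le\nu^k$* is a list of square matrices $(\mathbf C,\mathbf M_\star,\mathbf M_0,\dots,\mathbf M_{h-1})$. The matrix $\mathbf C$ has size $k\nu+1$, and the others have size $5w$.

*Lemma 3:* There are an injective encoding of states as models and a map from programs of length $h$ to datasets of $m_0d(h+1)$ samples with the following property. Suppose each user holds the dataset of a program, and let $(\mathbf C,\mathbf M_\star,\mathbf M_0,\dots)$ be the sum of these programs. Then one round of (3) sends the encoding of $(\mathbf q,\mathbf V)$ to the encoding of

$$\mathbf q'=\mathbf q(\mathbf I+\mathbf C),\qquad \mathbf V'=\mathbf V\Big(\mathbf I+\mathbf M_\star+\sum_{s<h}\chi_s(\mathbf q)\mathbf M_s\Big).\tag{20}$$

All labels in these datasets are zero, and padding with zero samples has no effect.

*Proof:* **(Encoding)** Let $n_0=k\nu+1+5w$. Then $1+3n_0\le4+2d/3\le d$. Choose $\sigma_1,\sigma_2$ with $1+\sigma_1^2+\sigma_2^2=0$, which is possible in every finite field. Define the $n_0\times3n_0$ matrices

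$$\mathbf Q=[\,\mathbf I\ \ \sigma_1\mathbf I\ \ \sigma_2\mathbf I\,],\qquad \mathbf R=[\,\mathbf I\ \ \mathbf 0\ \ \mathbf 0\,].$$

They satisfy $\mathbf Q\mathbf Q^{\mathrm T}=\mathbf 0$ and $\mathbf Q\mathbf R^{\mathrm T}=\mathbf I$.

Let $\boldsymbol\Sigma=\mathrm{diag}(\mathbf q,\mathbf V)\in\mathbb F_p^{(1+r)\times n_0}$. We encode the state by $\mathbf W_1=\mathrm{diag}(1,\boldsymbol\Sigma\mathbf Q)$. Here and below, block matrices are padded with zeros to the required size. The first row of $\mathbf W_2$ is all ones, each later $\mathbf W_l$ has a one in position $(1,1)$, and all other weights are zero.

The loss of a sample $\mathbf x$ with zero label is $\Psi(\mathbf W_1\mathbf x)$. Here $\Psi$ is a form of degree $\kappa$ whose coefficients are polynomials in $\mathbf W_2,\dots,\mathbf W_{L+1}$. At an encoded state, $\Psi(\mathbf z)=(\mathbf z^{\mathrm T}\mathbf z)^{\kappa/2}$.

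**(Realizable losses)** Since $p>\kappa$, the symmetric multilinear form of $\Psi$ is

$$\widetilde\Psi(\mathbf z_1,\dots,\mathbf z_\kappa)=\frac1{\kappa!}\sum_{A\subseteq[\kappa]}(-1)^{\kappa-|A|}\,\Psi\Big(\sum_{i\in A}\mathbf z_i\Big).$$

The $\kappa$-th powers, including zero, form a subset of $\mathbb F_p$ of size at least $(p-1)/\kappa+1$. The Cauchy–Davenport inequality $|A+B|\ge\min\{p,|A|+|B|-1\}$ then shows that every scalar is a sum of $\kappa$ such powers. Also $\mu^\kappa\Psi(\mathbf W_1\mathbf x)=\Psi(\mathbf W_1(\mu\mathbf x))$.

It follows that any scalar multiple of $\widetilde\Psi(\mathbf W_1\mathbf x_1,\dots,\mathbf W_1\mathbf x_\kappa)$ equals, as a polynomial in all the weights, the total loss of $m_0=\kappa2^\kappa$ samples.

Given $\mathbf M\in\mathbb F_p^{n_0\times n_0}$, define the symmetric $d\times d$ matrix

$$\boldsymbol\Lambda=\mathrm{diag}\big(0,\ \mathbf R^{\mathrm T}\mathbf M\mathbf Q+\mathbf Q^{\mathrm T}\mathbf M^{\mathrm T}\mathbf R\big).$$

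Given $\mathbf b_1,\dots,\mathbf b_k\in\mathbb F_p^d$, let $\mathbf H(\mathbf W)$ be the matrix of the bilinear form $\widetilde\Psi(\mathbf W_1\mathbf b_1,\dots,\mathbf W_1\mathbf b_k,\cdot,\cdot)$. In odd characteristic, $\boldsymbol\Lambda$ is a linear combination of $d$ matrices of the form $\mathbf x\mathbf x^{\mathrm T}$. Therefore

$$\ell(\mathbf W)=-\frac{\kappa-1}{2\eta}\,\mathrm{tr}\big(\mathbf H(\mathbf W)\,\mathbf W_1\boldsymbol\Lambda\mathbf W_1^{\mathrm T}\big)$$

is the total loss of $m_0d$ samples.

**(Gradient)** At an encoded state,

$$\mathbf W_1\boldsymbol\Lambda=\mathrm{diag}(0,\boldsymbol\Sigma\mathbf M\mathbf Q),\qquad \mathbf W_1\boldsymbol\Lambda\mathbf W_1^{\mathrm T}=\mathbf 0 .$$

The second identity removes every term of the product rule in which $\mathbf H$ is differentiated. Hence the gradient of $\ell$ is zero in all layers after the first, and

$$-\eta\nabla_{\mathbf W_1}\ell=(\kappa-1)\mathbf H\mathbf W_1\boldsymbol\Lambda .$$

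Suppose that for some index $a$ we have $\mathbf W_1\mathbf b_i=\theta_i\mathbf e_a$ for all $i$, and that row $a$ of $\mathbf W_1\boldsymbol\Lambda$ is zero. The Hessian of $(\mathbf z^{\mathrm T}\mathbf z)^{\kappa/2}$ at $\mathbf e_a$ is $\kappa(\mathbf I+k\,\mathbf e_a\mathbf e_a^{\mathrm T})$. It equals $\kappa(\kappa-1)$ times the matrix of $\widetilde\Psi(\mathbf e_a,\dots,\mathbf e_a,\cdot,\cdot)$. Thus $(\kappa-1)\mathbf H=(\prod_i\theta_i)(\mathbf I+k\,\mathbf e_a\mathbf e_a^{\mathrm T})$, and

$$-\eta\nabla_{\mathbf W_1}\ell=\Big(\prod_{i\in[k]}\theta_i\Big)\,\mathrm{diag}(0,\boldsymbol\Sigma\mathbf M\mathbf Q).\tag{21}$$

**(The dataset)** A program is mapped to the union of $h+1$ such groups of samples.

- The first group has $\mathbf M=\mathrm{diag}(\mathbf C,\mathbf M_\star)$ and $\mathbf b_i=\mathbf e_1$. Then $a=1$ and $\prod_i\theta_i=1$.
- The group for $s<h$ has $\mathbf M=\mathrm{diag}(\mathbf 0,\mathbf M_s)$. Its vector $\mathbf b_i$ selects the column of $\mathbf W_1$ that carries $q_{i,j_i}$ in the first block of $\boldsymbol\Sigma\mathbf Q$. Then $a=2$ and $\prod_i\theta_i=\chi_s(\mathbf q)$.

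In both cases row $a$ of $\mathbf W_1\boldsymbol\Lambda$ is zero. Summing (21) over all groups and users gives (20). □

In the next two appendices, $\mathbf W(0)$ is a fixed encoded state. We partition the users into nonempty sets $\mathcal A$ and $\mathcal B$. One user in $\mathcal A$ holds a program determined by $x$, one user in $\mathcal B$ holds a program determined by $y$, and all other data are zero. Unused columns of $\mathbf V$ and unspecified entries of programs are zero.

Let $\tau$ consist of all broadcasts, all messages between $\mathcal A$ and $\mathcal B$, and the output. Both sides know $\tau$. Since their randomness is independent, the usual rectangle property holds:

$$\Pr[\tau\mid x,y]=f_{\mathcal A}(\tau,x)\,f_{\mathcal B}(\tau,y).\tag{22}$$

Here each factor is the probability that one side produces its part of $\tau$ when it receives the other part.

## Appendix C: Converse for the Recovery Threshold

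### A. A Table Lookup

Take $r=1$ and $h=\min\{\nu^k,\lfloor m/(m_0d)\rfloor-1\}\ge1$. Split $\mathbf V=(v_0,\mathbf v_1,\mathbf v_2,\mathbf v_3)$ into blocks of widths $1,w,w,w$. Initially $v_0=1$ and $q_\star=1$, and all other entries are zero.

Side $\mathcal A$ holds a *table* $x=(\mathbf A_0,\dots,\mathbf A_{h-1})$ of $w\times w$ matrices. Its program is given by

$$\mathbf V\mathbf M_s=(0,\mathbf 0,\mathbf 0,\ \mathbf v_1\mathbf A_s-\mathbf v_2)\qquad\text{for }s<h.$$

Side $\mathcal B$ holds a *query* $y=(s,\mathbf u,\mathbf u')$, where $s<h$ has digits $j_i$ and $\mathbf u,\mathbf u'\in\mathbb F_p^{1\times w}$. Let $\mathbf 1_s$ be the clock with ones exactly at the entries $q_{i,j_i}$. The program of $\mathcal B$ is given by

$$\mathbf q(\mathbf I+\mathbf C)=q_\star\mathbf 1_s,\qquad \mathbf V(\mathbf I+\mathbf M_\star)=(0,\ v_0\mathbf u,\ v_0\mathbf u',\ \mathbf v_3).$$

By (20), after one round the clock is $\mathbf 1_s$ and the work matrix is $(0,\mathbf u,\mathbf u',\mathbf 0)$. For all $t\ge2$ the clock is zero and

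$$\mathbf V(t)=(0,\mathbf 0,\mathbf 0,\ \mathbf u\mathbf A_s-\mathbf u').\tag{23}$$

Let the table be uniform, and let the query be $y_0=(0,\mathbf 0,\mathbf 0)$. Then $\Theta_{\mathcal B}$ and the whole trajectory are constant. We show that if (18) fails, then for a suitable partition with $|\mathcal B|\le S$ the view of $\mathcal B$ determines $x$. The mutual information in (5) is then at least

$$H(x)=hw^2=\Omega(\min\{md,d^\kappa\}).$$

### B. The Case $T+S\ge N$

Take $|\mathcal A|=T$, so that $|\mathcal B|\le S$. Suppose $\tau$ has positive probability under both $(x,y_0)$ and $(x',y_0)$. Choose any $s$ and $\mathbf u$, and let $y=(s,\mathbf u,\mathbf u\mathbf A_s)$.

By (23), the inputs $(x,y)$ and $(x,y_0)$ give the same final model. Apply (4) to $\mathcal A$, with $x$ fixed and the query uniform on $\{y_0,y\}$. It shows that $\tau$ has positive probability under $(x,y)$. By (22), $\tau$ then has positive probability under $(x',y)$.

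Since $\tau$ contains the output, correctness and (23) give $\mathbf u\mathbf A'_s=\mathbf u\mathbf A_s$. This holds for all $s$ and $\mathbf u$, so $x'=x$. Thus $\tau$ determines $x$.

### C. The Case $D+S\ge N$

Here $D\ge1$. Take $|\mathcal A|=D$, so that $|\mathcal B|\le S$. Let $\rho$ be the offline view of $\mathcal B$ together with the upload messages that it receives from $\mathcal A$. The law of $\rho$ does not depend on the query.

Given $\rho$ and any query $y$, the users in $\mathcal B$ can generate their own uploads for $y$. They can then run the training phase with all of $\mathcal A$ silent. This is a valid execution on $(x,y)$, so it returns (23). Repeating it for all queries recovers $x$. □

## Appendix D: Optimal Leakage

### A. Upper Bounds

If $S<N/2$, apply Theorem 1 with both thresholds equal to $S$, $K=1$ and $D=0$. This gives $\lambda(T,S)=0$.

If $S<N-T$, FERN with $K=1$ and $D=0$ satisfies (5). By the chain rule, its leakage in (6) is at most $H(\mathbf W(0{:}J)\mid\mathbf W(J))\le JP$.

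It remains to show that $\lambda(T,S)=O(d^\kappa)$ for every $S$. Let

$$\mu_i=\Big(\sum\mathbf x^{\otimes\kappa},\ \sum\mathbf y\otimes\mathbf x^{\otimes\kappa/2},\ \boldsymbol\Omega_i\Big),$$

where the sums run over the samples of user $i$. This vector has $O(d^\kappa)$ entries. The network output is a form of degree $\kappa/2$ in $\mathbf x$. Expanding the squared loss therefore shows that $\mathbf W(J)$ is a polynomial function of $\sum_i\mu_i$.

Each pair of users shares a uniform key, which one adds to its vector $\mu_i$ and the other subtracts. The users then compute $\mathbf W(J)$ from the masked vectors by the BGW protocol [22]. For $T<N/2$ and $p>N$, that protocol evaluates any arithmetic circuit with perfect privacy against $T$ honest-but-curious users. Hence (4) holds.

For any coalition, given its keys, the masked vectors of the honest users are uniform subject to their sum. Its view can therefore be sampled from $\Theta_{\mathcal C}$ and $\sum_{i\in\mathcal H}\mu_i$. Its leakage is at most $H(\sum_{i\in\mathcal H}\mu_i)=O(d^\kappa)$.

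### B. Lower Bound for $S\ge N-T$

Appendix C-B applies with $h=\nu^k$. The final model is constant in that instance, so $\lambda(T,S)\ge\nu^kw^2=\Omega(d^\kappa)$.

### C. Lower Bound for $S\ge N/2$

This bound uses only correctness. Choose a partition in which both sides have at most $S$ users. Put $h=\min\{J,\nu^k\}\ge2$ and $r=\min\{d_1-2,w\}$. The assumption on $m$ allows programs of length $h$.

**(Prescribing the last $h$ rounds)** Let $\zeta$ generate the multiplicative group of $\mathbb F_p$. Start with $q_{i,j}=1$ and $q_\star=0$. Side $\mathcal A$ chooses a diagonal $\mathbf C$ so that each round multiplies $q_{i,j}$ by $\zeta^{j\nu^{i-1}}$. Then $\chi_s(\mathbf q(t))=\zeta^{st}$.

Let $t_j=J-h+j$ for $0\le j<h$. Since $h\le p-1$, the nodes $\zeta^s$ with $s<h$ are distinct. The matrix $(\zeta^{st_j})_{j,s<h}$ is thus an invertible Vandermonde matrix times an invertible diagonal matrix.

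Each side can therefore prescribe its contribution $\sum_s\zeta^{st}\mathbf M_s$ freely at the times $t_0,\dots,t_{h-1}$. An entry that is prescribed to be zero at all these times is zero at every time.

**(An inner product)** Split $\mathbf V=[\mathbf V_1\ \mathbf V_2\ \mathbf V_3]$ into blocks of widths $r,3w,r$. Start from $[\mathbf I\ \mathbf 0\ \mathbf 0]$. Let

$$x=(\mathbf A_1,\dots,\mathbf A_{h-1}),\qquad y=(\mathbf B_1,\dots,\mathbf B_{h-1})$$

be independent and uniform, with $\mathbf A_j\in\mathbb F_p^{r\times3w}$ and $\mathbf B_j\in\mathbb F_p^{3w\times r}$. Put $\mathbf A_h=\mathbf 0$ and $\mathbf B_0=\mathbf 0$. At time $t_j$, sides $\mathcal A$ and $\mathcal B$ contribute, respectively,

$$\begin{bmatrix}\mathbf 0&\mathbf A_{j+1}&\mathbf 0\\ \mathbf 0&-\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf 0&-\delta_{j,0}\mathbf I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\mathbf 0&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf B_j\\ \mathbf 0&\mathbf 0&\mathbf 0\end{bmatrix},$$

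where $\delta_{j,0}$ is the Kronecker symbol.

The first block column is always zero, so $\mathbf V_1=\mathbf I$ throughout. Round $t_0$ produces $[\mathbf I\ \mathbf A_1\ \mathbf 0]$, whatever happened earlier. For $j\ge1$, round $t_j$ adds $\mathbf A_j\mathbf B_j$ to $\mathbf V_3$ and replaces $\mathbf V_2$ by $\mathbf A_{j+1}$. Hence

$$\mathbf V(J)=\Big[\ \mathbf I\quad\mathbf 0\quad\sum_{j=1}^{h-1}\mathbf A_j\mathbf B_j\ \Big].$$

The clock is deterministic, so $H(\mathbf W(J))\le r^2$. The trace of the last block is the inner product of $x$ and $y$, viewed as vectors of length $n_1=3(h-1)rw$.

**(Leakage)** By (22), the pairs $(x,y)$ consistent with a given $\tau$ form a rectangle $\mathcal X\times\mathcal Y$. The inner product is constant on this rectangle. The spans of $\mathcal X-\mathcal X$ and $\mathcal Y-\mathcal Y$ are therefore orthogonal, so $|\mathcal X||\mathcal Y|\le p^{n_1}$. This gives

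$$H(x\mid\tau)+H(y\mid\tau)\le n_1.\tag{24}$$

The views depend on $(x,y)$ only through the users' inputs, and $\tau$ is a function of each side's view. Hence

$$I(\Theta_{\mathcal A};\mathcal M_{\mathcal B}\mid\Theta_{\mathcal B},\mathbf W(J))\ \ge\ I(x;\tau\mid y,\mathbf W(J))\ \ge\ n_1-r^2-H(x\mid\tau).$$

The same bound holds with the two sides exchanged. By (24), the two leakages add up to at least

$$n_1-2r^2\ \ge\ (h-1)rw,$$

where we used $r\le w$ and $h\ge2$. One of the sides therefore learns at least

$$\tfrac12(h-1)rw=\Omega\big(d^2\min\{J,d^{\kappa-2}\}\big)=\Omega(\min\{JP,d^\kappa\})$$

symbols. This completes the proof of Theorem 4. □
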